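\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\CC}{\mathbb C}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Statistics of S-matrix poles from Wigner time delays: a sharp lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fyodorov, Titov and Sommers tested their conjecture on the correlations of
$S$-matrix poles against the two-point correlator of Wigner time delays. We
determine how much a test of this kind can establish. For any random
Hermitian matrix Hamiltonian, the time-delay correlators of orders up to $2k$,
with the channel couplings chosen separately in each factor, fix the $k$-point
function of the poles. Orders up to $2k-1$ do not, even for large unitarily
invariant matrices and after an energy average. Fix finitely many channels,
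their couplings, and any nonzero smooth function $f\ge0$ of $k$ poles with
compact support in the open lower half-plane. We construct invariant ensembles
that reproduce exactly all GUE averages of at most $2k-1$ Green functions, yet
shift the energy average of $f$ at leading order, in either direction. In
particular, the pair correlation of resonances requires four time delays.
\end{abstract}

\maketitle

A chaotic system opened to $M$ scattering channels has resonances in place of
energy levels. In the Heidelberg approach \cite{VWZ} the closed system is a
random Hermitian $N\times N$ matrix $H$ with levels $\lambda_j$, and the
coupling is a fixed $N\times M$ matrix $W$. With $\Gamma=WW^\dagger$,
\begin{equation}\label{S}
S(z)=1-2iW^\dagger(z-H+i\Gamma)^{-1}W,\qquad
\det S(z)=\prod_j\frac{z-\bar Z_j}{z-Z_j},
\end{equation}
where the poles $Z_j=E_j-iY_j$ are the eigenvalues of $H-i\Gamma$. We write
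$\CC_\pm$ for the open upper and lower half-planes. From $z=E+i\eta\in\CC_+$
the poles are seen through
\begin{equation}\label{tau}
\tau_\Gamma(z)=-2\im\Tr(z-H+i\Gamma)^{-1}
=\sum_j\frac{2(\eta+Y_j)}{(E-E_j)^2+(\eta+Y_j)^2}.
\end{equation}
At $\eta=0$ this is $M$ times the Wigner time delay, and for $\eta>0$ it is a
Lorentzian average of that quantity. Hence the averages
\begin{equation}\label{T}
T_n=\av{\tau_{\Gamma_1}(z_1)\cdots\tau_{\Gamma_n}(z_n)},\qquad z_a\in\CC_+,
\end{equation}
carry the same information as the time-delay correlators at real energies.

The following is known about their relation to the poles. (i) For $H$ from the
Gaussian Unitary Ensemble (GUE), Fyodorov and Sommers \cite{FS} computed $T_2$
and the mean density of poles. (ii) Fyodorov, Titov and Sommers \cite{FTS}
expressed $T_2$ through the mean density and an integral transform of the
two-point cluster function. They conjectured a kernel for the latter, and their
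main evidence was that it satisfies this relation. (iii) Fyodorov and
Khoruzhenko \cite{FK} then derived the kernel for the GUE with finitely many
channels, starting from the joint density of all poles. (iv) More recently the
mean density was recovered from $\det S$ at finite absorption \cite{CAF} and,
within the nonlinear $\sigma$-model, from a function with one retarded and one
advanced sector \cite{FST}.

Both \cite{FTS} and \cite{FK} remark that the relation in (ii) cannot be solved
uniquely for the cluster function. That leaves two questions. The ambiguity
might disappear once one uses positivity, unitary invariance and the freedom to
vary $\Gamma$. If it does not, correlators of some higher finite order might
remove it. We are not aware of an answer to either question, and we settle both.

Let $\sum'$ run over ordered $k$-tuples of distinct indices. The $k$-point
function of the poles is the measure
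$f\mapsto\av{\sum'f(Z_{j_1},\dots,Z_{j_k})}$ on $\CC_-^k$.

\medskip\noindent{\bf Theorem 1.} {\it Fix $k$ and $M$. Consider a sequence of
pairs $H,\tilde H$ of random Hermitian matrices of equal size, with arbitrary
laws, and of nonrandom coupling matrices $W$ with $M$ columns. Assume that
$\av{\tau_\Gamma(i)^{2k}}$ stays bounded for both ensembles. Assume also that
the difference between their correlators $T_n$ tends to zero for all $n\le2k$,
all $z_a\in\CC_+$ and all $\Gamma_a=WP_aW^\dagger$ with fixed positive definite
$M\times M$ matrices $P_a$. Then the difference between their values of
$\av{\sum'f}$ tends to zero for every $f\in C_c(\CC_-^k)$.}

\medskip
For a constant sequence the moment assumption is automatic, so equal
correlators at a given $N$ imply equal $k$-point functions. This exact statement
extends, with $M=N$, to Hermitian $\Gamma$ of any signature, because adding a
constant to $\Gamma$ only translates the eigenvalues.

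Our main result is that $2k$ cannot be lowered. We scale the GUE to have
density proportional to $\exp(-\Tr H^2/2N)$, so that the level spacing at the
band centre is $\pi$. The nonzero eigenvalues of $\Gamma$ are
$N\gamma_1,\dots,N\gamma_M$. These are the matrices of \cite{FTS} multiplied by
$N$. By a \emph{Green function} we mean $(B-H)^{-1}$, where $B$ is any
nonrandom matrix such that $\im B=(B-B^\dagger)/2i$ is positive or negative
definite. We compare ensembles through the energy-integrated statistic
\begin{equation}\label{Nf}
{\cal N}_f=\int_{-N/2}^{N/2}F(E)\,dE,\qquad
F(E)={\sum}'f(Z_{j_1}-E,\dots,Z_{j_k}-E).
\end{equation}

\medskip\noindent{\bf Theorem 2.} {\it Fix $k,M\ge1$, couplings
$\gamma_1,\dots,\gamma_M>0$, and $f\in C_c^\infty(\CC_-^k)$ with $f\ge0$,
$f\not\equiv0$. There are $\delta>0$ and, for all large $N$, unitarily
invariant ensembles $H^+$ and $H^-$, depending on these data, such that:

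(a) every product of at most $2k-1$ matrix elements of Green functions, each
with its own $B$, has exactly the same average for $H^\pm$ as for the GUE;

(b) $\av{{\cal N}_f}_+\ge\av{{\cal N}_f}_{\rm GUE}+\delta N$ and
$\av{{\cal N}_f}_-\le\av{{\cal N}_f}_{\rm GUE}-\delta N$.}

\medskip
Since $\av{{\cal N}_f}_{\rm GUE}=O(N)$, the change is of leading order. By (a),
the correlators of time delays, of $S$-matrix elements and of levels agree with
the GUE up to order $2k-1$, for all couplings at once. By Theorem 1, so do the
pole correlation functions up to order $k-1$. For $k=2$ the ensembles thus pass
the density test and the time-delay test of \cite{FTS} exactly, as well as the
three-point test. Yet they disagree with the GUE on any smoothed count of pairs
of poles that one prescribes in advance. The case $k=1$ does not contradict
\cite{CAF}: the complex time delay used there involves $S^{-1}$, which is not
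a Green function in our sense.

Several ideas below are borrowed. That $n$ Green functions probe the Fourier
transform of an ensemble only near matrices of rank at most $n$ underlies the
supersymmetry method, see Guhr \cite{Guhr}. Baddeley and Silverman \cite{BS}
imitated the Poisson process to second order by changing its law inside cells.
We decouple our cells by auxiliary variables in the manner of Nummelin
\cite{Num} and of Edwards and Sokal \cite{ES}. The nearest random-matrix
example we know is the lattice ensemble of Tao and of Lagarias and Rodgers (see
\cite{RV}). It imitates band-limited level correlations, but its full pair
correlation is already different.

We shall use one elementary bound throughout. The resolvents of $H-i\Gamma$ and
$H$ at $E+ir$ differ by a matrix of rank at most $M$ and norm at most $2/r$. A
pole within distance $r$ of $E$ contributes at least $1/2r$ to
$\tau_\Gamma(E+ir)$. Therefore
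\begin{equation}\label{count}
\#\{j:|Z_j-E|\le r\}\le2r\,\tau_\Gamma(E+ir)
\le8M+4\sum_j\frac{r^2}{(\lambda_j-E)^2+r^2}.
\end{equation}
We also need two facts about the GUE. Its mean level density is even and equals
$\nu(\lambda/N)+O(1/N)$ uniformly for $|\lambda|\le3N/2$, where
$\nu(x)=\sqrt{4-x^2}/2\pi$ \cite{GT}. Its levels form a determinantal process
with a Hermitian kernel, so the number of levels in an interval is distributed
as a sum of independent Bernoulli variables, and
$\operatorname{Var}\sum g(\lambda_j)\le\av{\sum g(\lambda_j)^2}$ for real $g$
\cite{HKPV}. Together with Eq.~(\ref{count}) these facts give the bound
$\av{{\cal N}_f}_{\rm GUE}=O(N)$, and they show that the GUE satisfies the
moment assumption of Theorem 1.

\medskip
Let us first {\bf prove Theorem 1}. The function $S$ belongs to the space
${\cal S}$ of holomorphic maps from $\CC_+$ to $M\times M$ contractions, which
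is compact under locally uniform convergence. As $P$ runs over positive definite
matrices, $Q=(1+P)^{-1}(1-P)$ runs over Hermitian matrices with $\|Q\|<1$. From
Eq.~(\ref{S}),
\[
\frac{\det(z-H+iWPW^\dagger)}{\det(z-H+i\Gamma)}
=\det\frac{1+P}2\,\det(1+QS(z)),
\]
and hence
\begin{equation}\label{gen}
\tau_{WPW^\dagger}(z)-\tau_\Gamma(z)=-2\im\partial_z\log\det(1+QS(z)).
\end{equation}
Let ${\cal L}_n\subset C({\cal S})$ be the uniformly closed complex span of
products of $n$ right-hand sides of Eq.~(\ref{gen}). By assumption, the
difference between the two ensemble averages tends to zero on ${\cal L}_n$ for
$n\le2k$.

Put $u(z)=\partial_z\Tr(QS(z))^p$. Replacing $Q$ by $tQ$ and differentiating at
$t=0$ gives $\im u(z)\in{\cal L}_1$. Differentiating in $\re z$ and $\im z$
gives $u'(z)\in{\cal L}_1$. Integrating along the vertical ray from $z$, where
$|u|\le M/\im z$, gives $u(z)\in{\cal L}_1$, and then
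$\overline{u(z)}\in{\cal L}_1$. All these limits are uniform on ${\cal S}$ by
Cauchy's estimates.

The polynomials $S\mapsto\Tr(QS)^p$ span the same finite-dimensional space
whether $Q$ runs over small Hermitian matrices or over all complex matrices.
Choose a basis $e_\mu(S)=\Tr(Q_\mu S)^p$ with $Q_\mu$ small and Hermitian. The
polynomial $\Tr(S_2S_1)^p$ lies in this space as a function of either argument,
so it equals $\sum c_{\mu\mu'}e_\mu(S_1)e_{\mu'}(S_2)$. Since
$e_\mu(S^\dagger)=\overline{e_\mu(S)}$,
\[
\nabla^2\Tr(S^\dagger S)^p=4\sum_{\mu,\mu'}c_{\mu\mu'}\,
\partial_ze_\mu(S)\,\overline{\partial_ze_{\mu'}(S)}\in{\cal L}_2 .
\]
Approximating $\log(s+\epsilon)$ by polynomials on $[0,1]$, we find for
$\psi\in C_c^\infty(\CC_+)$ and $\epsilon>0$ that
\[
n_\epsilon(\psi)=\frac1{4\pi}\int\nabla^2\psi\;
\Tr\log(S^\dagger S+\epsilon)\,d^2z\in{\cal L}_2 .
\]
A product of $l\le k$ such integrals lies in ${\cal L}_{2l}$.

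It remains to remove $\epsilon$, since $n_0(\psi)=\sum_j\psi(\bar Z_j)$. We have
\[
g(z):=-\log\det S^\dagger S=\sum_j\log\Big(1+\frac{4Y_j\im z}{|z-\bar Z_j|^2}\Big).
\]
The $j$th term has norm at most $CY_j/|i-Z_j|^2$ in
$L^2(\operatorname{supp}\psi)$, so $g$ has norm at most $C\tau_\Gamma(i)$ there.
Treating separately the eigenvalues of $S^\dagger S$ above and below
$\sqrt\epsilon$, we get for $\epsilon\le1/4$
\[
0\le\Tr\log(S^\dagger S+\epsilon)+g\le M\sqrt\epsilon+\frac{4g^2}{\log(1/\epsilon)}.
\]
Also $|n_\epsilon(\psi)|\le C(1+\tau_\Gamma(i))$ for $0\le\epsilon\le1/4$.
Setting $\epsilon=0$ therefore changes a product of $l$ factors by at most
$C(1+\tau_\Gamma(i))^{l+1}/\log(1/\epsilon)$. As $l+1\le2k$, the average of this
error is small uniformly along the sequence. So the mixed moments of smooth
linear statistics agree asymptotically up to order $k$. For $f$ a product of
smooth functions, $\sum'f$ is a polynomial of degree $k$ in such statistics.
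General $f$ follow by uniform approximation, because a compact set contains at
most $C\tau_\Gamma(i)$ poles. \hfill$\square$

\medskip
We now turn to the {\bf proof of Theorem 2}. Put $m=2k$. We first find a
perturbation of the law of $m$ levels which $m-1$ Green functions cannot detect
but $k$ poles can. We then plant it at a positive density of places in the GUE
spectrum.

Let $h$ denote a Hermitian $m\times m$ matrix and $T$ its Fourier variable for
the pairing $\Tr Th$. Let ${\cal D}$ be the constant-coefficient differential
operator with symbol $(\det T)^{m^2}$. It is real and symmetric, and it commutes
with unitary conjugation.

\medskip\noindent{\bf Lemma 1.} {\it Let $\sigma={\cal D}\chi$ with
$\chi\in C_c^\infty$. Let $H=U((c+h)\oplus H')U^\dagger$, with $U$ unitary, $c$
real and $H'$ Hermitian. If $\Theta(H)$ is a product of at most $m-1$ matrix
elements of Green functions, then $\int\sigma(h)\Theta(H)\,dh=0$. In particular
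$\int\sigma=0$.}

\medskip\noindent{\it Proof.} By the Schur complement formula, the entries of
$(B-H)^{-1}$ are affine functions of the entries of $(\beta-h)^{-1}$. Here
$\beta$ is an $m\times m$ matrix independent of $h$, and $\im\beta$ is definite.
So it suffices to treat $q(h)/\prod_{a=1}^n\det(\beta_a-h)$, with $n<m$ and $q$
a polynomial of degree less than $m^2$. Up to a constant,
$1/\det(\beta_a-h)=\int_{\CC^m}\exp[\pm i\psi_a^\dagger(\beta_a-h)\psi_a]\,d\psi_a$,
where the sign is that of $\im\beta_a$. Integrate over $h$ first. The result
contains derivatives of order less than $m^2$ of
$\hat\sigma=(\det T)^{m^2}\hat\chi$, taken at
$T=\sum_a\pm\psi_a\psi_a^\dagger$. This matrix is singular, so they vanish.
\hfill$\square$

\medskip
Next we open the $m$ levels. Let $V$ be an $m\times M$ matrix of independent
standard complex Gaussians, $\gamma=\operatorname{diag}(\gamma_a)$ and
$X=V\gamma V^\dagger$. With $z_j$ the eigenvalues of $h-iX$, put
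\[
\phi(h)=\Big\langle{\sum}'f(z_{j_1},\dots,z_{j_k})\Big\rangle_V,\qquad
\Phi(h)=\int_{-\infty}^\infty\phi(h-E)\,dE .
\]
Both functions are bounded, continuous and unitarily invariant, and $\Phi$
depends only on the traceless part $h_0$ of $h$.

\medskip\noindent{\bf Lemma 2.} {\it The distribution ${\cal D}\Phi$ is not zero.}

\medskip\noindent{\it Proof.} Suppose it is. Then the Fourier transform of
$\Phi$, taken on traceless matrices, vanishes near every invertible traceless
$T$. Let $L=\operatorname{diag}(1_k,-1_k)$, let $dU$ be Haar measure on $U(m)$,
and set
\[
I_\epsilon(s)=\int dh\,\phi(h)\,e^{-\epsilon\Tr h_0^2}\int dU\,e^{is\Tr ULU^\dagger h}.
\]
Integration over $\Tr h$ turns $\phi$ into $\Phi$. Thus $I_\epsilon(s)$ is a
Gaussian smoothing of that Fourier transform, averaged over the orbit of $sL$.
It follows that $I_\epsilon(s)\to0$ as $\epsilon\to0$, for every $s>0$. We shall
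compute the limit and show that it does not vanish identically.

Superscripts will denote $k\times k$ blocks, and $\Delta$ the Vandermonde
determinant. The partial Schur decomposition \cite[Lemma 2.3]{Osman} states the
following for a function $\rho\ge0$ on complex matrices which is invariant under
unitary conjugation. Up to a positive constant,
\[
\int\rho(J){\sum}'f\,dJ=\int\rho(J)f(z)|\Delta(z)|^2
\prod_{a=1}^k|\det(J^{22}-z_a)|^2\,dJ ,
\]
where the sum on the left is over the eigenvalues of $J$. The right side is a
Lebesgue integral over matrices whose first $k$ columns vanish below the
diagonal, and $z_a=J_{aa}$. For $J=h-iX$ this condition reads $h_{ja}=iX_{ja}$
for $j>a$, $a\le k$. The free variables are $X$, $x_a=h_{aa}$ for $a\le k$, and
$h'=h^{22}$. Hence, for invariant $g\ge0$ and up to a constant,
\begin{equation}\label{schur}
\int\phi\,g\,dh=\int dx\,\Big\langle f(z)|\Delta(z)|^2
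\int dh'\,{\cal P}(h')\,g(h)\Big\rangle_V,\qquad
{\cal P}(h')=\prod_{a=1}^k|\det(h'-iX^{22}-z_a)|^2,
\end{equation}
with $z_a=x_a-iX_{aa}$; compare \cite{FK}. If $X$ has no density, take $g$
continuous with compact support, add a small independent GUE matrix to $X$, and
let its variance tend to zero. Both sides converge. They are positive measures
in $g$, so the identity extends to all $g\ge0$ and then to the integrand of
$I_\epsilon$.

Almost surely
\[
ULU^\dagger=\begin{pmatrix}q&\sqrt{1-q^2}\,u\\
u^\dagger\sqrt{1-q^2}&-u^\dagger qu\end{pmatrix},
\]
with $u$ unitary and $q$ uniformly distributed on the Hermitian matrices with
$\|q\|<1$. (The matrix $(1+q)/2$ is a Jacobi matrix with both exponents zero.)
Let $V_1,V_2$ be the upper and lower halves of $V$. The unitary $u$ is absorbed
by rotating $V_2$ and $h'$. The phase then becomes
\[
is\,\big[\Tr q(h^{11}-h')+\Tr\sqrt{1-q^2}\;b\big],\qquad b=iX^{21}-iX^{12}.
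\]

Split the $q$ integral with a smooth cutoff supported in $\|q\|<1$ and equal to
one near $q=0$. Away from $q=0$ we do the Gaussian integral over $h'$ first. It
is at most $e^{-1/C\epsilon}$ times a polynomial in $\|V\|$ and $1/\epsilon$.
Near $q=0$ we integrate over $q$ first. This gives a Schwartz function of $h'$
whose seminorms grow polynomially in $V$, so we may set $\epsilon=0$. Fourier
inversion then replaces $h'$ by $\partial_q/is$ at $q=0$. Thus
$\lim I_\epsilon(s)$ is a nonzero constant times $s^{-k^2}\Xi(is)$, where
\begin{equation}\label{Xi}
\Xi(t)=\int dx\,\big\langle f(z)|\Delta(z)|^2e^{t\Tr b}\,\Pi_t\big\rangle_V,\qquad
\Pi_t={\cal P}(h^{11}+\partial_\kappa)\,
e^{t\Tr[(\sqrt{1-\kappa^2/t^2}-1)b]}\Big|_{\kappa=0}.
\end{equation}
Here $\partial_\kappa$ is the gradient in the Hermitian $k\times k$ matrix
$\kappa$, and $\Pi_t$ is a polynomial in $1/t$, $x$, $V$, $\bar V$. On the
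support of $f$ the variables $x$ and $V_1$ are bounded, and $b$ is real-linear in
$V_2$. So $\Xi$ is holomorphic for $t\ne0$, and our supposition forces
$\Xi\equiv0$.

Now let $t\to+\infty$. Completing the square gives $V_2=G-itV_1\gamma$ with $G$
standard Gaussian. So $\Xi(t)$ is a positive multiple of the mean of $\Pi_t$,
where $G$ is independent of $(x,V_1)$ and the latter has density proportional to
\[
f(z)|\Delta(z)|^2\exp\big(-\Tr V_1V_1^\dagger+t^2\Tr V_1\gamma^2V_1^\dagger\big).
\]
This is a probability density because $f\ge0$ and $f\not\equiv0$.

Let $\gamma_*=\max\gamma_a$ have multiplicity $M'$. Split the columns as
$V_1=(V',V'')$ and $G=(G',G'')$, the first part belonging to $\gamma_*$. The
widths $y_a=X_{aa}$, $a\le k$, are bounded above and away from zero, and
\[
\Tr V_1\gamma^2V_1^\dagger=\gamma_*\sum_ay_a-\Tr V''\gamma''(\gamma_*-\gamma'')V''^\dagger .
\]
Given $x$ and $y$, the density of $V''$ is therefore a Gaussian of width of order
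$1/t$, times a bounded factor which is bounded below near $V''=0$. Hence all
moments of $(x,V',tV'',G)$ are bounded in $t$, and we pass to a sequence along
which their law converges. The directions of the rows of $V'$ are independent and
uniform. In the limit their lengths are bounded below, so $V'$ almost surely has
rank $r=\min(k,M')$.

In these variables $b/t=2\gamma_*^2V'V'^\dagger+O(1/t)$ and
\[
X^{22}=t^2\gamma_*^3\,YY^\dagger+X'',\qquad Y=V'+\frac{iG'}{t\gamma_*},\qquad
X''=V_2''\gamma''V_2''^\dagger,\qquad V_2''=G''-i(tV'')\gamma''.
\]
As $YY^\dagger$ has rank at most $r$, each determinant in ${\cal P}$ grows at
most like $t^{2r}$. So $t^{-4kr}\Pi_t$ is a polynomial in $1/t$ and in the real
coordinates of $(x,V',tV'',G)$.

Let us evaluate it at $1/t=0$. The leading coefficient of ${\cal P}(h')$ depends
only on the compression of $h'$ to ${\cal K}=\ker V'^\dagger$. We therefore
differentiate only along matrices $\kappa$ supported on ${\cal K}$. The
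exponential in Eq.~(\ref{Xi}) becomes $\exp(-\gamma_*^2\Tr\kappa^2V'V'^\dagger)$,
which equals one on such matrices. The value at $1/t=0$ is thus
\[
{\det}_+(\gamma_*^3V'V'^\dagger)^{2k}\prod_{a=1}^k
\big|\det\big[(h^{11}-iX''-z_a)|_{\cal K}\big]\big|^2 ,
\]
where $\det_+$ is the product of the nonzero eigenvalues and an empty determinant
is one. Each determinant is a polynomial in $G''$ and $\bar G''$. It is nonzero
where $X''=0$, because $z_a$ is not real. The expression is therefore positive
almost surely, and $\Xi(t)>0$ far along our sequence. This is a contradiction.
\hfill$\square$

\medskip
As an illustration, for $k=M=\gamma_1=1$ Eq.~(\ref{Xi}) gives
$\Xi(t)=\int f(x-iy)\,\partial_y^2[y^2e^{-(1-t^2)y}]\,dx\,dy$. The two
derivatives express that neither the number of poles nor the sum of their widths
depends on $h$.

By Lemma 2 and averaging over $U(m)$, there is a real invariant
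$\chi\in C_c^\infty$ such that $\sigma={\cal D}\chi$ satisfies
\begin{equation}\label{seed}
\int\sigma\,\Phi\,dh=1 .
\end{equation}
Fix $\ell\ge1$ such that $\sigma$ is supported in $\|h\|<\ell$.

Let us now find places for this perturbation in the GUE spectrum. Let $R$ be a
large odd multiple of $\ell$. We choose $R$ first and then take $N$ large.
Constants $C$ may depend on $k,\gamma,f,\sigma,\ell$, but not on $R$ or $N$.

Divide the real line into cells of length $2\ell$ centred on $2\ell\mathbb Z$,
and let $\bar\lambda$ be the centre of the cell containing $\lambda$. A
\emph{site} is a centre $c$ with $|c|\le N/R$. Put
\[
\alpha=\frac1{18M+2k},\qquad d_0=R,\qquad d_{i+1}=d_i+2\ell\lceil d_i^\alpha\rceil .
\]
The \emph{shells} of $c$ are the intervals $c\pm(d_i,d_{i+1})$ with $d_i\le N$.
Up to endpoints they are unions of cells. We call a site $c$ \emph{good} if

(G1) its cell contains exactly $m$ levels, and there is no other level within
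distance $R$ of $c$;

(G2) $|\sum_{\bar\lambda_j\ne c}(\bar\lambda_j-c)^{-1}|\le R^{-1/4}$;

(G3) each shell $I$ contains between $|I|/10$ and $|I|$ levels.

\noindent
These conditions depend only on the occupation numbers of the cells. They imply
\begin{equation}\label{sq}
\sum_{\bar\lambda_j\ne c}(\lambda_j-c)^{-2}\le C/R .
\end{equation}

\medskip\noindent{\bf Lemma 3.} {\it For large $R$ there is $p_R>0$ such that,
for all large $N$, every site is good with GUE probability at least $p_R$.}

\medskip\noindent{\it Proof.} Let $d_*\in[3R,4R]$ be one of the $d_i$, and let
$\Omega=(c-d_*,c+d_*)$. Consider the event ${\cal T}$ that (G3) holds for the
shells outside $\Omega$, that $\Omega$ contains $n\in[0.6d_*,0.7d_*]$ levels, and
that $\Sigma=\sum_{\lambda_j\notin\Omega}(\bar\lambda_j-c)^{-1}$ satisfies
$|\Sigma|\le R^{-1/4}/2$. It is determined by the levels outside $\Omega$.

The mean density lies between $0.2$ and $0.33$ on the shells and is close to
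$1/\pi$ on $\Omega$. By Chernoff's bound the counting conditions fail with
probability at most $C\sum_i\exp(-d_i^\alpha/C)$, which is small. The variance of
$\Sigma$ is $O(1/R)$, and so is its mean. Indeed, replacing $\bar\lambda_j$ by
$\lambda_j$ costs $O(1/R)$, and $|\lambda|>3N/2$ contributes $O(|c|/N)$ because
the density is even. The rest is, up to $o(1)$ as $N\to\infty$, the principal
value of $\int_{-3/2}^{3/2}\nu(x)\,dx/(x-c/N)$, a smooth odd function of $c/N$.
By Chebyshev's inequality ${\cal T}$ has probability at least $1/2$.

Given the outside levels, the $n$ inside levels have density proportional to
$\Delta(\lambda)^2\prod w(\lambda_i)$, where
$w(\lambda)=e^{-\lambda^2/2N}\prod_{\lambda_j\notin\Omega}(\lambda-\lambda_j)^2$.
On ${\cal T}$ the ratio $w(\lambda)/w(c)$ is bounded above on $\Omega$, and below
on the middle half of each cell, by positive constants independent of $N$. To see
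this, bound individually the $O(R)$ factors with $|\lambda_j-c|\le2d_*$. For the
others expand the logarithm, using the bound on $\Sigma$ for the linear term and
(G3) for the remainder. Hence every allocation of the $n$ levels to the cells of
$\Omega$ has conditional probability bounded below uniformly in $N$.

Put $m$ levels in the cell of $c$. Distribute the others among the shells in
$\Omega$ in proportion to their lengths, up to rounding, with cell occupations
symmetric about $c$ except for at most one level. These shells then have density
between $0.3$ and $0.6$ and add at most $1/R$ to the sum in (G2). So $c$ is good.
\hfill$\square$

\medskip
We can now {\bf construct the ensembles}. Sample the GUE levels. Condition on all
occupation numbers and on the positions of the levels outside the cells of good
sites. What remains random is one cluster $c+\xi_c$, $\xi_c\in(-\ell,\ell)^m$, at
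each good site. Let $\mu$ be the probability measure proportional to
$\Delta(\xi)^2d\xi$ on $(-\ell,\ell)^m$. It is the eigenvalue law of a matrix
drawn uniformly from $\|h\|<\ell$. Relative to the product of the measures $\mu$,
the clusters have density proportional to
\begin{equation}\label{gibbs}
\exp\Big(\sum_cu_c(\xi_c)+\sum_{c<c'}u_{cc'}(\xi_c,\xi_{c'})\Big),\qquad
|u_c|\le C_0,\quad|u_{cc'}|\le C_0(c-c')^{-2}.
\end{equation}
Indeed, a level $c+\xi$ interacts with a level $\bar\lambda+\xi'$ in another cell
through
\[
2\log|c+\xi-\bar\lambda-\xi'|=2\log|c-\bar\lambda|
+\frac{2(\xi-\xi')}{c-\bar\lambda}+O\big((c-\bar\lambda)^{-2}\big).
\]
The linear terms each involve one level, and their sum for a given cluster is
bounded by (G2). Remainders between two clusters form $u_{cc'}$, and the other
remainders have bounded sum by Eq.~(\ref{sq}). The potential $\lambda^2/2N$ varies
by $O(1)$ on the cell.

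Given all the levels, independently mark each good site with probability
$e^{-u_c-C_0}$ and each pair of good sites with probability
$e^{-u_{cc'}-C_0(c-c')^{-2}}$. Call a good site \emph{free} if it is marked and
so are all pairs containing it. Since $\sum_{c'}(c-c')^{-2}\le C$, a good site is
free with probability at least $1/C$. By Lemma 3 the mean number of free sites is
at least $\delta_RN$, with $\delta_R>0$.

Each mark cancels the corresponding factor in Eq.~(\ref{gibbs}). So, conditionally
also on the marks and on the clusters that are not free, the free clusters are
independent with law $\mu$. Choose $\theta>0$ so small that the uniform density on
$\|h\|<\ell$ stays nonnegative after adding $\pm\theta\sigma$. As $\int\sigma=0$,
this gives two probability densities. Let $\mu^\pm$ be their eigenvalue laws. To
obtain $H^\pm$, redraw the free clusters independently from $\mu^\pm$, and
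conjugate the diagonal matrix of levels by an independent Haar unitary. No level
moves by more than $2\ell$.

Let $\Psi$ be a bounded symmetric function of the levels. Redrawing the free
clusters one at a time gives
\begin{equation}\label{tele}
\av\Psi_\pm-\av\Psi_{\rm GUE}
=\pm\theta\,\Big\langle\sum_{c\ {\rm free}}\int\sigma(h)\,\Psi(\lambda^{c,h})\,dh\Big\rangle .
\end{equation}
In $\lambda^{c,h}$ the free clusters to the left of $c$ have been redrawn, those
to the right have not, and the cluster at $c$ is the spectrum of $c+h$. The site
$c$ is still good, since no occupation number has changed. Take for $\Psi$ the
Haar average of a product $\Theta$ as in Lemma 1. Every integral in
Eq.~(\ref{tele}) vanishes, and {\bf part (a) follows}.

For part (b) we must show that moving a cluster affects ${\cal N}_f$ essentially
through its own poles. The difficulty is that all the other poles move too, and
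eigenvalues of non-normal matrices can be very sensitive. Fix the levels and put
$\Lambda=\operatorname{diag}(\lambda_j)$. In the eigenbasis of $H$ we have
$\Gamma=V\gamma V^\dagger$, where now $V/\sqrt N$ consists of $M$ columns of a Haar
unitary. The rows $v_j$ of $V$ have moments bounded uniformly in $N$. The poles in
$\CC_-$ are the zeros of $\det A(z)$, where
\[
A(z)=\gamma^{-1}-iK(z),\qquad
K(z)=V^\dagger(\Lambda-z)^{-1}V=\sum_j\frac{v_j^\dagger v_j}{\lambda_j-z}.
\]
Fix a compact rectangle ${\cal O}\subset\CC_-$ with
$\operatorname{supp}f\subset{\cal O}^k$, and put
$D(E)=\sum_j(1+(\lambda_j-E)^2)^{-1}$. Below, $\|\cdot\|_p$ is the $L^p$ norm with
respect to $V$.

\medskip\noindent{\bf Lemma 4.} {\it Let $r$ be large and $r^5\le N$. Suppose that
$D(E)\le r$, and that within distance $r$ of $E$ there are two groups of $4M$
levels, the groups being at distance at least $1$ from each other. Then
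$\|A(z)^{-1}\|_p\le C_p\,r^{9M}$ for $z\in E+{\cal O}$ and $1\le p<2$.}

\medskip\noindent{\it Proof.} We show by induction on $n$ that each principal
$n\times n$ submatrix of $A$ obeys the bound $C_p\,r^{9n}$, for all $p<2$. Let $a$
be one of its indices, and let $*$ denote the others. Row $a$ of its inverse is
$\zeta^{-1}(1,-A_{a*}A_{**}^{-1})$, with $\zeta=A_{aa}-A_{a*}A_{**}^{-1}A_{*a}$. If
$u$ is column $a$ of $V$ and $G=(\Lambda-z)^{-1}$, then
\[
\zeta=u^\dagger Bu,\qquad
B=(N\gamma_a)^{-1}-iG+GV_*A_{**}^{-1}V_*^\dagger G .
\]
Condition on the other $M-1$ columns. This fixes $B$, and $u=\sqrt N g/|g|$ with $g$
standard Gaussian in their orthogonal complement.

Let $w,w'$ be entries of $G$ belonging to levels $\lambda,\lambda'$ of different
groups. They are bounded, and
\[
|\im(w\bar w')|=\frac{|\im z|\,|\lambda-\lambda'|}{|\lambda-z|^2|\lambda'-z|^2}
\ge\frac1{Cr^4}.
\]
So for every $|\omega|=1$ at least one of $|\re\omega w|$, $|\re\omega w'|$ exceeds
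$1/Cr^4$. Hence this bound holds throughout one of the two groups. The term
$(N\gamma_a)^{-1}$ is negligible in comparison. The last term of $B$ and the
compression to the orthogonal complement change the Hermitian part of $\omega B$ by
rank at most $4M-4$. The compressed Hermitian part thus has at least four
eigenvalues of modulus at least $1/Cr^4$.

The characteristic function of $g^\dagger Bg$ at $t\in\CC$ is therefore at most
$(1+|t|^2/Cr^8)^{-2}$ in modulus. So $g^\dagger Bg$ has a planar density bounded by
$Cr^8$, and $\av{|g^\dagger Bg|^{-p}}\le C_p\,r^8$ for $p<2$. Now
$g^\dagger Bg=\zeta|g|^2/N$ with independent factors, and
$\av{(|g|^2/N)^{-p}}\ge1$ by Jensen's inequality. So the conditional mean of
$|\zeta|^{-p}$ is also at most $C_p\,r^8$.

An off-diagonal entry of $A$ is $-iu^\dagger Gu'$ for another column $u'$.
Conditioning on $u'$ bounds its $L^q$ norm by $C_q\|Gu'\|_q\le C_qD(E)^{1/2}$, for
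every finite $q$. For $p<p'<2$, H\"older's inequality now gives
\[
\|\zeta^{-1}A_{a*}A_{**}^{-1}\|_p\le Cr\,\|\zeta^{-1}A_{**}^{-1}\|_{p'}
\le Cr^9\|A_{**}^{-1}\|_{p'} .
\]
Summing over the rows completes the induction. \hfill$\square$

\medskip\noindent{\bf Lemma 5.} {\it Let $\Psi$ be the average of ${\cal N}_f$ over
$V$. Let $c$ be a good site of a level configuration, and let $\lambda^h$ be obtained
by replacing its cluster with the spectrum of $c+h$, where $\|h\|<\ell$. Then for $N$
sufficiently large, depending on $R$,
\[
|\Psi(\lambda^h)-\Psi(\lambda^0)-\Phi(h)+\Phi(0)|\le\epsilon_R ,
\]
where $\epsilon_R\to0$ as $R\to\infty$, uniformly in $c$, $h$ and the configuration.}

\medskip\noindent{\it Proof.} Put $d=|E-c|$ and split the integral (\ref{Nf}) at
$d=\sqrt R$.

The part $d\le\sqrt R$ involves only poles in the disc $|z-c|\le2\sqrt R$. By
Eqs.~(\ref{count}) and (\ref{sq}) there are at most $C$ of them, so this part is
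bounded by a constant. Let $V_c$ be the $m$ rows of $V$ belonging to the cluster, and
let $K'$ be the contribution of the other levels to $K$. The mean of $K'(c)$ is
$O(R^{-1/4})$ by (G2), and its entries have variance $O(1/R)$ by Eq.~(\ref{sq}). On
the disc,
\[
\|K'(z)-K'(c)\|\le C\sqrt R\sum_{\bar\lambda_j\ne c}|v_j|^2(\lambda_j-c)^{-2},
\]
which has mean $O(R^{-1/2})$. So as $R\to\infty$ the supremum of $\|K'\|$ over the
disc tends to zero in probability. When it is small, the poles in the disc are the
zeros of
\[
\det\big[c+\xi-z-iV_c(\gamma^{-1}-iK'(z))^{-1}V_c^\dagger\big],
\]
where $\xi$ is the diagonal matrix of eigenvalues of $h$. The block $V_c$ converges
in law to a standard Gaussian matrix. By Rouch\'e's theorem, with probability tending
to one there are exactly $m$ such zeros, and they approach the eigenvalues of
$c+\xi-iV_c\gamma V_c^\dagger$. By bounded convergence the mean of this part is
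$\Phi(h)+o(1)$. The argument applies along any sequence of good configurations and
of matrices $h$, so the error is uniform.

For $d>\sqrt R$ we claim that, for both configurations and all $z\in E+{\cal O}$,
\begin{equation}\label{far}
D(E)\le Cd^\alpha,\qquad\|A(z)^{-1}\|_{4/3}\le Cd^{9M\alpha}.
\end{equation}
Suppose first that $d\ge R-R^\alpha$. Since $d\le0.6N$, the point $E$ is within
$Cd^\alpha$ of three consecutive shells, and the shells near $E$ have lengths of
order $d^\alpha$. The upper bound in (G3) gives $D(E)\le Cd^\alpha$. By the lower
bound, the first and third of these shells supply the groups for Lemma 4 with
$r=Cd^\alpha$.

If instead $\sqrt R<d<R-R^\alpha$, then (G1) and (G3) give $D(E)\le CR^{-\alpha}$. The
Hermitian part of $A(z)$ is
$\gamma^{-1}-|\im z|\sum_jv_j^\dagger v_j|\lambda_j-z|^{-2}$. By Markov's inequality it
is at least $1/2\gamma_*$ outside an event of probability at most $C_qR^{-\alpha q}$,
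for any $q$. Outside that event $\|A^{-1}\|\le2\gamma_*$. By Lemma 4 with $r=2R$,
$p=3/2$ and H\"older's inequality, the event contributes at most
$C_qR^{9M-\alpha q/12}$ to the $L^{4/3}$ norm. This is bounded for large $q$, which
proves Eq.~(\ref{far}).

By inclusion and exclusion, $F(E)$ is a fixed combination of unrestricted sums of
smooth functions of at most $k$ poles. In each sum we pass from $\lambda^h$ to
$\lambda^0$ one variable at a time. For that variable we write the counting measure
of the poles as $(2\pi)^{-1}\nabla^2\log|\det A|$ and integrate by parts. For the
other variables we use Eq.~(\ref{count}). Since
$\log|\det A/\det A'|\le M\|A-A'\|\,\|A'^{-1}\|$, we obtain
\[
|F^h(E)-F^0(E)|\le Cd^{(k-1)\alpha}\int_{E+{\cal O}}
\|A^h-A^0\|\,\big(\|(A^h)^{-1}\|+\|(A^0)^{-1}\|\big)\,d^2z .
\]
Here $\|A^h-A^0\|\le C\|V_c\|^2d^{-2}$. By Eq.~(\ref{far}) and H\"older's inequality,
the mean of the right side is at most $Cd^{-2+(9M+k)\alpha}=Cd^{-3/2}$. Its integral
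over $d>\sqrt R$ is $O(R^{-1/4})$. \hfill$\square$

\medskip
Finally, choose $R$ so large that $\epsilon_R\int|\sigma|\le1/2$. By Lemma 5,
Eq.~(\ref{seed}) and $\int\sigma=0$, every integral in Eq.~(\ref{tele}) is at least
$1/2$ for this $\Psi$. There are on average at least $\delta_RN$ free sites, so
{\bf part (b) follows} with $\delta=\theta\delta_R/2$. \hfill$\square$

\medskip
In conclusion, when the couplings may be varied, exactly $2k$ Wigner time delays are
needed to fix the $k$-point function of $S$-matrix poles. The two-point test of
\cite{FTS} cannot be made conclusive by imposing unitary invariance, by varying the
coupling, or by adding a third energy. With four energies and variable couplings it
becomes conclusive. Our examples use rare level configurations near the band centre,
so the constant $\delta$ is very small, and we have not tried to find the largest
possible deviation. We have also not determined whether Theorem 1 holds for invariant
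ensembles with a single coupling, or whether Theorem 2 holds for orthogonally
invariant ensembles.

\end{document}
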